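# Diverse Near Neighbors Without Coresets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abbar, Amer-Yahia, Indyk, Mahabadi and Varadarajan showed that, in Hamming space, one can report $k$ points near a query in sub-linear time, with minimum pairwise distance within a factor 6 of optimal. Their proof goes through robust coresets for $k$-center clustering.

We give a short, self-contained proof that uses no coresets. Each hash bucket is cut into greedy layers, and the query stops reading a bucket at the first layer with no far point. The approximation guarantee then follows from a one-line property of the greedy algorithm and one use of the pigeonhole principle. The proof also improves the factor from 6 to 4 and removes a term from the query time.

**Keywords:** Similarity search, Max-min diversity, Locality-sensitive hashing

## 1. INTRODUCTION

In the *$k$-diverse near neighbor* problem we preprocess a set $P$ of $n$ points. A query $q$ asks for $k$ points of $P$ within distance $r$ of $q$ whose smallest pairwise distance, or *diversity*, is as large as possible. The ball around $q$ may hold most of $P$, so a fast algorithm has to choose its answer without listing the ball.

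The main theorem of Abbar et al. [1] solves this problem approximately in $d$-dimensional Hamming space. For any $c>1$, their Algorithm B reports points within distance $cr$ of $q$ that achieve one sixth of the optimal diversity, with constant probability and at the cost shown in Table 1. This result subsumes the bounds for their other construction, Algorithm A.

| | Algorithm B of [1] | Algorithm C (this paper) |
|---|---|---|
| Distance factor | any $c>1$ | any $c>1$ |
| Diversity factor | 6 | 4 |
| Space | $O(\log k\cdot n^{1+1/c}+nd)$ | $O(\log k\cdot n^{1+1/c}+nd)$ |
| Query time | $O((k^2+\frac{\log n}{r})\,d\log k\cdot n^{1/c})$ | $O(k^2d\log k\cdot n^{1/c})$ |

*Table 1: The original bounds and the bounds proved here.*

**Our results.** We prove the following strengthening of that theorem. The notation is defined in Section 2.

**THEOREM 1.** *Let $P$ be a set of $n$ points in $d$-dimensional Hamming space, and let $r>0$, $c>1$ and $k\ge2$. There is a randomized data structure of size $O(\log k\cdot n^{1+1/c}+nd)$ such that, for each query $q$, the following hold with probability at least $1/2$:*

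- *The query takes time $O(k^2d\log k\cdot n^{1/c})$.*
- *If $P\cap B(q,r)$ is non-empty, the query returns $k$ points of $P\cap B(q,cr)$ with diversity at least $\frac14\,div_k(P\cap B(q,r))$.*

The proof occupies Sections 3 and 4. Section 5 shows that the same argument also gives the factor 6 for Algorithm B itself.

### 1.1 Past work

**Near neighbor.** Like [1], we build on locality-sensitive hashing (LSH), and our Lemma 2 is the usual LSH calculation [8]. We select coordinates by independent coin flips, a familiar device that appears, for instance, in [10].

**Diversity.** The greedy algorithm GMM is due to Gonzalez [6], and was analyzed for diversity by Ravi, Rosenkrantz and Tayi [14]. Indyk, Mahabadi, Mahdian and Mirrokni [9] showed that it yields composable coresets for diversity, with diverse near neighbor search as an application. We borrow a principle from this line of work: a greedy solution is either diverse or close to every input point.

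Two rounds of GMM are known to give a 4-approximation for $k$-center [11, 12]. Returning the best of the local solutions and the merged one is also a known idea in distributed optimization [13]. To our recollection, Haqi and Zarrabi-Zadeh [7] use it to obtain a factor 4 for diversity in the parallel setting, where there are no outliers. We claim no novelty for that step.

Later work on diverse search has other aims. Anand et al. [3] give graph-based algorithms for data of bounded doubling dimension. Chen et al. [4] mainly study diversity of colors. For minimum distance, they improve the dependence on $k$ by replacing greedy selection with a thresholding procedure that uses a further LSH structure.

**Outliers.** *Peeling*, that is, repeatedly extracting a small summary and deleting it, comes from Agarwal, Har-Peled and Yu [2]; see also [15]. It rests on the fact that $\ell$ outliers cannot meet $\ell+1$ disjoint layers. The idea of peeling LSH buckets with GMM belongs to [1], the work closest to ours. Our contribution is the stopping rule for queries and the direct analysis that it allows.

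### 1.2 Our techniques

The difficulty is that a bucket may contain *outliers*, points farther than $cr$ from $q$. A summary of the bucket is computed before $q$ is known, and it may represent a useful point by an outlier.

The proof in [1] handles this in stages. It passes from diversity to $k$-center cost, and shows that GMM preserves this cost within a factor 3 for every set of centers. It then shows that peeling preserves the property under every small set of deletions. Finally, it takes a union over the buckets and passes back to diversity.

We need none of these intermediate statements. The query reads a bucket until it finds one layer with no outlier. Every earlier layer can be charged to an outlier, which bounds the time. The last layer is *itself a legal answer*, and every unread point of the bucket lies within its diversity of it.

Now let $D$ be the best diversity among these layers and one further greedy solution, computed on all the non-outliers read. Every near point in the buckets is within two steps, each of length at most $D$, of one of $k-1$ fixed points. Hence no $k$ such points have diversity above $4D$.

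## 2. PROBLEM DEFINITION

Points lie in $\Sigma^d$ for a finite alphabet $\Sigma$, and $dist$ is the Hamming distance. We write $B(q,r)$ for the closed ball of radius $r$ around $q$, and $dist(x,Y)=\min_{y\in Y}dist(x,y)$.

*Definition 1.* The **diversity** of a tuple $Q=(x_1,\dots,x_k)$ is $div(Q)=\min_{i<j}dist(x_i,x_j)$. For a non-empty set $X$, let $div_k(X)=\max_{Q\in X^k}div(Q)$.

Tuples may repeat points, so $div_k(X)=0$ when $|X|<k$. This matches the convention of [1] that each point has $k$ copies.

*Definition 2.* For a query $q$, an **outlier** is a point of $P\setminus B(q,cr)$. We fix a tuple $Q^*$ attaining $div_k(P\cap B(q,r))$. If $P\cap B(q,r)$ is empty, then $Q^*$ is empty and no answer is required.

Space is counted in words, each holding a symbol or a pointer. Preprocessing may toss biased coins.

## 3. PRELIMINARIES

### 3.1 GMM Algorithm

For a non-empty set $X$, the tuple $GMM(X)=(x_1,\dots,x_k)$ starts with any $x_1\in X$. For $j=2,\dots,k$, the point $x_j$ maximizes $dist(x,\{x_1,\dots,x_{j-1}\})$ over $x\in X$. Points repeat only after $X$ is exhausted. By maintaining each point's distance to the chosen points, we compute the tuple in time $O(kd|X|)$.

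**LEMMA 1.** *Every $x\in X$ is within distance $div(GMM(X))$ of one of the first $k-1$ entries of $GMM(X)$.*

PROOF. Let $x_i,x_j$, with $i<j$, be a closest pair of entries. By the choice of $x_j$,
$$dist(x,\{x_1,\dots,x_{j-1}\})\le dist(x_j,\{x_1,\dots,x_{j-1}\})\le dist(x_j,x_i).\qquad\square$$

### 3.2 Locality Sensitive Hashing

Mark each of the $d$ coordinates independently with probability $n^{-1/(cr)}$. Let $g(p)$ be the string $p$ with its marked coordinates replaced by blanks. Two points collide exactly when all coordinates on which they differ are marked, so
$$\Pr[g(p)=g(q)]=n^{-dist(p,q)/(cr)}.\tag{1}$$

## 4. ALGORITHM C

Let $L=\lceil n^{1/c}\ln(4k)\rceil$, and draw $L$ independent functions $g_i$ as above. Each defines a table that groups $P$ into *buckets* by hash value. If $L>n$, hashing is unnecessary, and we use instead a single constant function, whose only bucket is $P$.

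Preprocessing partitions every bucket into an ordered list of *layers*.

**Algorithm 1** Preprocessing

```
for each non-empty bucket of each table do
    X ← the points of the bucket
    while X ≠ ∅ do
        R ← GMM(X)
        append R to the bucket's list of layers
        delete the points of R from X
```

Given a query, we call a layer **clean** if it contains no outlier.

**Algorithm 2** Query Processing

```
T ← ∅
for each table i do
    for each layer R of the bucket with key g_i(q), in order, do
        add the non-outliers of R to T
        if R is clean then go on to the next table
if T = ∅ then return nothing
return the most diverse tuple among GMM(T) and the clean layers read
```

By construction, every reported point lies in $P\cap B(q,cr)$.

### 4.1 Analysis

Fix $q$. Let $Z$ be the number of outliers in the buckets of $q$, counting an outlier once for each table in which it collides with $q$.

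**LEMMA 2.** *With probability at least $1/2$, both of the following hold:*

*(a) every point of $Q^*$ lies in some bucket of $q$;*

*(b) $Z\le4L$.*

PROOF. If $L>n$, both hold with certainty. Otherwise, by (1), a point of $Q^*$ misses all the buckets of $q$ with probability at most $(1-n^{-1/c})^L\le 1/(4k)$. So (a) fails with probability at most $1/4$.

Again by (1), an outlier collides with $q$ in a given table with probability at most $1/n$. Thus $E[Z]\le L$, and by Markov's inequality (b) fails with probability at most $1/4$. $\square$

**LEMMA 3.** *The data structure uses $O(nL+nd)$ space, and a bucket can be located in time $O(d)$.*

PROOF. The points and the at most $n$ hash functions take $O(nd)$ words. We store each layer as a list of pointers to its distinct points, and pad it to length $k$ by repetition when it is read. This takes $O(n)$ words per table.

The keys of a table are kept in a compressed trie, where an edge label is a pointer to a point together with an interval of coordinates. The trie takes $O(n)$ words and is searched in time $O(d)$. (For a large alphabet, the children of a node are kept in the dictionary of [5], which stores $m$ one-word keys in $O(m)$ words with constant lookup time.) $\square$

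**THEOREM 2.** *If $Q^*$ is non-empty and (a) holds, then the query returns a tuple of diversity at least $div(Q^*)/4$.*

PROOF. Let $D_1$ be the largest diversity of a clean layer read, or $0$ if there is none. We claim that each point $p$ of $Q^*$ is within $D_1$ of a point of $T$.

Take a bucket of $q$ containing $p$. If $p$ was read, then $p\in T$. Otherwise, the query read a clean layer $R=GMM(X)$ that precedes the layer of $p$, so $p\in X$. By Lemma 1, $p$ is within $div(R)\le D_1$ of a point of $R$. That point is in $T$, because $R$ is clean. This proves the claim, and shows that $T\neq\emptyset$.

Let $D_2=div(GMM(T))$. By the claim and Lemma 1 applied to $T$, each of the $k$ entries of $Q^*$ is within $D_1+D_2$ of one of the first $k-1$ entries of $GMM(T)$. By the pigeonhole principle, two entries of $Q^*$ are that close to the same point. Therefore
$$div(Q^*)\le 2(D_1+D_2).\tag{2}$$
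The returned tuple has diversity $\max(D_1,D_2)\ge div(Q^*)/4$. $\square$

**LEMMA 4.** *If (b) holds, then the query takes time $O(k^2dL)$.*

PROOF. In each bucket, the query reads at most one clean layer. Every other layer read contains an outlier, and the layers of a bucket are disjoint. Hence at most $L+Z\le5L$ layers are read, and $|T|\le5kL$.

Locating the buckets costs $O(dL)$. Testing a layer and computing its diversity cost $O(k^2d)$. Computing $GMM(T)$ costs $O(kd|T|)=O(k^2dL)$. $\square$

Since $L=O(\log k\cdot n^{1/c})$, Lemmas 2–4 and Theorem 2 prove Theorem 1.

## 5. ALGORITHM B REVISITED

This section is not needed for Theorem 1. It recovers the approximation guarantee of [1] for their algorithm without modifying it.

Algorithm B keeps the first $3L+1$ layers of each bucket, where $L$ now denotes its own number of tables. In each bucket of $q$, it reads the first $\ell+1$ layers, for the least $\ell\le 3L$ such that these contain at most $\ell$ outliers. It then returns $GMM(T)$, where $T$ is the set of non-outliers read.

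**COROLLARY 1.** *If $Q^*$ is non-empty, (a) holds and $Z\le3L$, then Algorithm B returns a tuple of diversity at least $div(Q^*)/6$.*

PROOF. Since $Z\le 3L$, a suitable $\ell$ exists for each bucket. The layers read either exhaust the bucket or include a clean one. This is the only property of the scan used to derive (2), so (2) holds.

A clean layer that was read lies in $T$. By Lemma 1, its $k$ entries are each within $D_2$ of one of $k-1$ points, so two of them are within $2D_2$ of each other. Thus $D_1\le2D_2$, and (2) gives $div(Q^*)\le6D_2$. $\square$

Under the hash functions of Algorithm B, a point of $B(q,r)$ collides with $q$ in a given table with probability at least $\ln(4k)/L$, and an outlier with probability at most $1/n$. The calculation of Lemma 2 therefore shows that (a) and $Z\le 3L$ hold together with probability at least $1-\frac14-\frac13=\frac5{12}$.
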